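# Dirichlet Priors with Unbounded Support and Large Deviations for Level Crossing Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the predictive probability that a compound Poisson process with upward jumps and negative drift crosses a level $Q$, given $n$ observations, when the law of the jumps has a Dirichlet process prior. Macci and Petrella (2006) found its exponential decay rate for $Q$ proportional to $n$ and jumps confined to a bounded interval. We remove the bound on the jumps and determine the logarithm of the predictive probability with an error $O(\log n)$, uniformly in $Q\ge1$. We assume that the prior on the intensity has a positive continuous density, that the empirical means converge and satisfy the net profit condition, and that the base measure has a finite logarithmic moment; without this moment the probability equals one. If the base measure or the data are unbounded, and the empirical laws of the jumps converge together with their means, the decay at the level $qn$ is slower than exponential. We find its speed and its constant, and show that they cease to depend on $q$ once $q$ reaches half of the mean profit per jump.

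AMS *subject classification.* Primary 62C10, 60F10.
*Keywords and phrases.* Large deviations, Bayes asymptotics, Dirichlet process, level crossing probabilities, unbounded claims.

## 1 Introduction

An insurer who has to evaluate a probability of ruin rarely knows the law of the claims, and often has no upper bound for their size. In this paper we study the Bayesian estimate of this probability when no such bound is assumed.

Let
$$Z_t^\theta=\sum_{k=1}^{N_t}B_k-ct,\qquad \theta=(\lambda,\ell),$$
where $c>0$ is known, $(N_t)$ is a Poisson process with intensity $\lambda$, and the jumps $B_k$ are positive, i.i.d. with law $\ell$, and independent of $(N_t)$. Let $p(Q,\theta)$ be the probability that $Z_t^\theta\ge Q$ for some $t$. The data are the first $n$ jumps $B_i$ and interarrival times $T_i$. The prior is $\pi\otimes D_\mu$, where $D_\mu$ is the Dirichlet process with base measure $\mu$. The predictive level crossing probability is
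$$\Psi_n(Q)=\int p(Q,\theta)\,(\pi\otimes D_\mu)(d\theta\,|\,[\mathrm{data}]_n).\tag{1.1}$$

Macci and Petrella (2006, Proposition 4.1) computed the limit of $n^{-1}\log\Psi_n(qn)$ when $\pi$ is a finite mixture of Gamma laws and the jumps lie in a fixed interval $[0,M]$. They need the bound $M$ twice: for the large deviation principle of Ganesh and O'Connell (2000) for Dirichlet posteriors, and for a lower Lundberg inequality. In their section 4.3 they point out that their method gives no lower estimate for unbounded jumps, and they treat only a one-parameter family of exponential laws.

Our main result, Theorem 3.1, needs no such bound. Assume that $\pi$ has a positive continuous density, that $\int\log(1+x)\mu(dx)<\infty$, and that the empirical means converge with a positive limiting profit per jump $\kappa$. Then, uniformly in $Q\ge1$,
$$\log\Psi_n(Q)=\log\int e^{-W_n(Q,x)}\log\Big(e+\frac xn\Big)(\mu+\delta_{M_n})(dx)+O(\log n).\tag{1.2}$$
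Here $M_n$ is the largest observed jump, and $W_n(Q,x)$ is given by an explicit optimization over two real variables. It is the exponent that one would get if the jumps were known not to exceed $\max\{x,M_n\}$. Thus the unknown bound has to be integrated against the base measure.

For bounded jumps, (1.2) recovers the limit of Macci and Petrella and supplies a remainder of logarithmic order. For unbounded jumps it gives a different behaviour. If the empirical laws of the jumps converge together with their means, we obtain
$$-\log\Psi_n(qn)\sim\min\Big\{\frac{nh}{M_n},\,R(nh)\Big\},\qquad h=\inf_{u>0}\Big\{qu+\frac{\kappa u}{e^u-1}\Big\},\tag{1.3}$$
where $R$ is an explicit transform of $\mu$. The right hand side is $o(n)$, and $h=\kappa$ as soon as $q\ge\kappa/2$. For example, an exponential base measure with rate $A$ and i.i.d. data with finite variance give $\log\Psi_n(qn)=-2\sqrt{Ahn}+O(\log n)$ almost surely.

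The study of (1.1) with level and sample size growing together goes back to Ganesh et al. (1998); see also Macci (2004). Later large deviation principles for posteriors include those of Macci and Piccioni (2023) for exponential families and the annealed principle of Feng (2025) for Dirichlet posteriors on a compact space. Finite-sample bounds for Dirichlet means of bounded functions were proved by Belomestny et al. (2023), Perrault et al. (2024) and Perrault (2025). In a frequentist setting, Henkes, van Parys and Zwart (2026) showed that a little unseen mass far in the tail can make data-driven capital requirements degenerate, and they exclude this by exponential moment constraints. The same mechanism is at work here, and (1.2) gives its posterior cost. We know of no earlier estimate of the decay of (1.1) for an unbounded base measure.

Several of our tools are borrowed. The representation by Gamma random measures is due to Ferguson (1973), and Perrault (2025) uses it for exponential bounds. The inner optimization in $W_n$ is a version of the dual formula of Honda and Takemura (2010) for the minimal relative entropy. Lemma 2.4 uses the truncation method of Fuk and Nagaev (1971).

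Section 2 contains the hypotheses and some preliminary estimates. In section 3 we prove (1.2). In section 4 we derive the decay rates in the bounded and unbounded cases and give examples. Section 5 compares the Bayesian and frequentist estimates. The classical results that we use are stated in the appendix.

## 2 Preliminaries

*2.1. Preliminaries on level crossing probabilities.* For a finite non-null measure $\xi$ on $(0,\infty)$, let $\psi(Q,\xi)$ be the probability that the compound Poisson process with Lévy measure $\xi$ and drift $-1$ reaches $Q$. It is nondecreasing in $\xi$, and a change of time gives $p(Q,(\lambda,\ell))=\psi(Q,\lambda\ell/c)$.

The process $(Z_{nt}^\theta/n)$ has intensity $n\lambda$, jumps $B_k/n$ and drift $-c$. So the slow Markov walk limit at level $q$, also considered by Macci and Petrella (2006), leads exactly to $\Psi_n(qn)$ and needs no separate treatment.

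For $\gamma\ge0$ put
$$\varphi_\gamma(x)=\int_0^xe^{\gamma y}dy,\qquad f_{\gamma,Q}(x)=\int_0^xe^{\gamma(y\wedge Q)}dy .$$
Note that $x\le f_{\gamma,Q}(x)\le\min\{\varphi_\gamma(x),\,xe^{\gamma Q}\}$.

**Lemma 2.1.** *Let $Q>0$ and $\gamma\ge0$.*

(i) *If $\int f_{\gamma,Q}\,d\xi\le1$, then $\psi(Q,\xi)\le e^{-\gamma Q}$.*

(ii) *If $\xi$ is concentrated on $(0,x]$ and $\int\varphi_\gamma\,d\xi\ge1$, then $\psi(Q,\xi)\ge e^{-\gamma(Q+x)}$.*

*Proof.* (i) We may assume $\gamma>0$, so that $\int y\,\xi(dy)<1$. By (A1) the supremum of the process is the sum of the ladder heights $H_j$, which have defective density $\xi((y,\infty))$. We have
$$\int_0^\infty e^{\gamma(y\wedge Q)}\xi((y,\infty))\,dy=\int f_{\gamma,Q}\,d\xi\le1.$$
Hence $\exp(\gamma\sum_{j\le k}(H_j\wedge Q))$, set equal to zero when there is no $k$-th ladder height, is a nonnegative supermartingale starting at 1. If the level is reached, this supermartingale reaches $e^{\gamma Q}$. The maximal inequality gives the claim.

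(ii) If $\int y\,\xi(dy)\ge1$, then $\psi=1$. Otherwise $\int\varphi_w\,d\xi=1$ for some $w\in(0,\gamma]$, and (A2) applies. □

*2.2. The prior and the posterior distributions.* The data are a fixed sequence of pairs $(B_i,T_i)$ of positive numbers. Write $\overline B_n,\overline T_n$ for the empirical means, and set
$$\overline\ell_n=\frac1n\sum_{i=1}^n\delta_{B_i},\qquad M_n=\max_{i\le n}B_i,\qquad \tau_n=cn\overline T_n .$$
We make the following assumptions throughout.

**(H1)** $\pi$ has a continuous and strictly positive density on $(0,\infty)$.

**(H2)** $\mu$ is a measure on $(0,\infty)$ with total mass $a\in(0,\infty)$, and $\int\log(1+x)\mu(dx)<\infty$.

**(H3)** $\overline T_n\to1/\widehat\lambda\in(0,\infty)$, $\overline B_n\to\widehat m$, and $\kappa:=c/\widehat\lambda-\widehat m>0$.

Finite mixtures of Gamma laws satisfy (H1). The condition $\kappa>0$ is the net profit condition; without it the rate of Macci and Petrella is zero. The logarithmic moment cannot be dropped: if it is infinite, then $\ell$ has infinite mean almost surely under the posterior (Feigin and Tweedie, 1989), and $\Psi_n\equiv1$. Note also that (H3) implies $M_n/n\to0$.

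The letter $C$ denotes a positive constant which may change from line to line. Such constants, and the meaning of "large $n$", may depend on $c,\pi,\mu$ and the data sequence, but not on $Q$, $x$ or $\gamma$. The constant $C$ never depends on $n$.

The posterior is $\pi_n\otimes D_{\mu+n\overline\ell_n}$, where $\pi_n(d\lambda)\propto(\lambda e^{-\lambda\overline T_n})^n\pi(d\lambda)$. Let $(x_j,g_j)$ be the points of a Poisson process on $(0,\infty)^2$ with intensity
$$\nu(dx,dg)=\mu(dx)\,g^{-1}e^{-g}dg,$$
and let $G=\sum_jg_j\delta_{x_j}$. Let $E_0,E_1,\dots$ be independent standard exponential variables, independent of $G$. Define
$$\xi_n=\frac1{\tau_n}\Big(G+\sum_{i=1}^nE_i\delta_{B_i}\Big),\qquad \widetilde\Psi_n(Q)=\mathbb E\,\psi(Q,\xi_n).$$

**Lemma 2.2.** *For every $K>0$ there is $C$ such that, for large $n$ and all $Q>0$,*
$$C^{-1}\big(\widetilde\Psi_n(Q)-e^{-Kn}\big)\le\Psi_n(Q)\le C\,\widetilde\Psi_n(Q)+e^{-Kn}.$$

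*Proof.* By (A3), $\xi_n$ has the law of $\lambda\ell/c$, where $\ell\sim D_{\mu+n\overline\ell_n}$ and $\lambda$ is independent of $\ell$ with the Gamma law $\Gamma_n$ of shape $n+a$ and rate $n\overline T_n$. So it is enough to compare $\pi_n$ and $\Gamma_n$.

Choose a compact interval $J\subset(0,\infty)$ outside which $\lambda e^{-\lambda\overline T_n}$ is at most $e^{-K-1}$ times its minimum on $[1,2]$, for all $n$. Then $\pi_n(J^c)\le e^{-(K+1)n}/\pi([1,2])\le e^{-Kn}$ for large $n$. After enlarging $J$, Chernoff's bound also gives $\Gamma_n(J^c)\le e^{-Kn}$.

On $J$, the ratio of the densities of $\pi_n$ and $\Gamma_n$ is proportional to $\lambda^{1-a}\,d\pi/d\lambda$, which lies between two positive constants. Both laws give $J$ a mass in $[1/2,1]$, so the ratio itself lies in $[C^{-1},C]$. Since $0\le p\le1$, the lemma follows. □

*2.3. Two estimates for Gamma variables.* Let $\mathcal E(z)=\int_z^\infty g^{-1}e^{-g}dg$ for $z>0$. We have $e^z\mathcal E(z)=\mathbb E[1/(z+E_0)]=\mathbb E\log(1+E_0/z)$, so Jensen's inequality gives
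$$\frac{e^{-z}}{1+z}\le\mathcal E(z)\le e^{-z}\log\Big(1+\frac1z\Big).\tag{2.1}$$

**Lemma 2.3.** *Let $Y=\sum_ib_iE_i$ be a finite sum with $b_i>0$, and let $b=\max_ib_i$. For every $\tau>0$,*
$$P(Y\ge\tau)\ge\frac{e^{-2}}{1+\tau/b}\ \inf_{0\le\eta<1/b}\mathbb E\,e^{\eta(Y-\tau)}.$$

*Proof.* If $\tau\le\mathbb EY$, then $P(Y\ge\tau)\ge1/e$ by (A4), and the infimum is at most 1.

Otherwise choose $\eta\in(0,1/b)$ such that $Y$ has mean $\tau$ under the tilted law $dP_\eta\propto e^{\eta Y}dP$. Under $P_\eta$, $Y$ is still a sum of independent exponential variables. By (A4) we have $1/e\le P_\eta(Y>\tau)\le1-1/e$, and $H(y)=-\log P_\eta(Y>y)$ is convex. Since $H(0)=0$ and $H(\tau)\ge1/e$, we get $H(\tau+s)-H(\tau)\ge s/(e\tau)$ for $s\ge0$. Thus, given $Y>\tau$, the excess $Y-\tau$ is stochastically smaller than an exponential variable with mean $e\tau$. Therefore
$$P(Y\ge\tau)=\mathbb E\,e^{\eta(Y-\tau)}\;\mathbb E_\eta\big[e^{-\eta(Y-\tau)};Y\ge\tau\big]\ge\mathbb E\,e^{\eta(Y-\tau)}\,\frac{e^{-1}}{1+e\eta\tau},$$
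and $\eta<1/b$ gives the claim. □

**Lemma 2.4.** *Let $f>0$ be measurable and $X=\int f\,dG$. For $s>0$ and $L\ge1$,*
$$P(X>s)\le\int e^{-s/f}\log\Big(1+\frac fs\Big)d\mu+(eL)^{2a}\Big(e^{-L}+\frac1a\int e^{-s/f}d\mu\Big).$$

*Proof.* The variable $X$ is the sum of the points $g_jf(x_j)$, which form a Poisson process with intensity $y^{-1}\big(\int e^{-y/f}d\mu\big)dy$. The probability that one of them exceeds $s$ is at most $\int\mathcal E(s/f)\,d\mu$. By (2.1) this is bounded by the first term.

Let $X'$ be the sum of the points not exceeding $s$. Put
$$r=\min\Big\{L,\ -\log\Big(\frac1a\int e^{-s/f}d\mu\Big)\Big\},\qquad\eta=\frac rs.$$
For $0\le y\le s$ we have $e^{(\eta-1/f)y}\le1+e^{r-s/f}$, and $\int e^{r-s/f}d\mu\le a$. Hence
$$\log\mathbb E\,e^{\eta X'}=\int d\mu\int_0^s\frac{1-e^{-\eta y}}{y}\,e^{(\eta-1/f)y}dy\le2a\int_0^r\frac{1-e^{-z}}z\,dz\le2a(1+\log L).$$
So $P(X'>s)\le(eL)^{2a}e^{-r}$, which is bounded by the second term. □

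## 3 Bayesian Analysis for an Arbitrary Base Measure

*3.1. The exponent.* For $\gamma\ge0$ and $x,Q>0$ define
$$I_n(\gamma,x)=\sup_{0\le\eta<1/\varphi_\gamma(x\vee M_n)}\Big\{\eta\tau_n+\sum_{i=1}^n\log\big(1-\eta\varphi_\gamma(B_i)\big)\Big\},$$
$$W_n(Q,x)=\inf_{\gamma\ge0}\big\{\gamma Q+I_n(\gamma,x)\big\}.$$
Both functions are nonnegative, nonincreasing in $x$, and constant for $x\le M_n$. With $Y_\gamma=\sum_{i=1}^nE_i\varphi_\gamma(B_i)$, we have
$$e^{-I_n(\gamma,x)}=\inf_{0\le\eta<1/\varphi_\gamma(x\vee M_n)}\mathbb E\,e^{\eta(Y_\gamma-\tau_n)}.\tag{3.1}$$
Finally let
$$\omega_n(dx)=\log\Big(e+\frac xn\Big)(\mu+\delta_{M_n})(dx),\qquad S_n(Q)=-\log\int e^{-W_n(Q,x)}\omega_n(dx).$$
By (H2) and (H3), the total mass of $\omega_n$ lies in $[1,C_1]$ for a constant $C_1$. Hence
$$-\log C_1\le S_n(Q)\le W_n(Q,M_n).\tag{3.2}$$

**Lemma 3.1.** *There is $\delta\in(0,1)$ such that, for large $n$, all $Q>0$ and all $x\ge M_n$,*
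$$\frac{\delta\min\{n,Q\}}x\le W_n(Q,x)\le\frac1x\min\Big\{\tau_n,\ 2Q\log\Big(1+\frac{\tau_n}Q\Big)\Big\}.$$

*Proof.* Clearly $I_n(\gamma,x)\le\tau_n/\varphi_\gamma(x)$. The choices $\gamma=0$ and $\gamma=x^{-1}\log(1+\tau_n/Q)$ give the two upper bounds.

By (H3) there is $\varepsilon\in(0,1)$ such that $\tau_n-e^\varepsilon(1-\varepsilon)^{-1}n\overline B_n\ge\varepsilon n$ for large $n$. If $\gamma\ge\varepsilon/x$, then $\gamma Q\ge\varepsilon Q/x$. If $\gamma<\varepsilon/x$, then $\varphi_\gamma(y)\le e^\varepsilon y$ for $y\le x$. In this case take $\eta=\varepsilon e^{-\varepsilon}/x$ and use $\log(1-z)\ge-z/(1-\varepsilon)$ for $0\le z\le\varepsilon$. This gives $I_n(\gamma,x)\ge\varepsilon^2e^{-\varepsilon}n/x$. So $\delta=\varepsilon^2e^{-\varepsilon}$ works. □

In the next two subsections $n$ is large and $Q\ge1$. We write $\tau,M,S,W(x),I(\gamma,x)$ for $\tau_n,M_n,S_n(Q),W_n(Q,x),I_n(\gamma,x)$, and we set
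$$L=2+|S|+n/Q .$$
Since $L\ge2$, constant factors can be absorbed into powers of $L$. Lemma 3.1 gives
$$W(x)\ge\frac{\delta n}{Lx}\qquad(x\ge M).\tag{3.3}$$

*3.2. The upper bound.*

**Lemma 3.2.** $\widetilde\Psi_n(Q)\le L^Ce^{-S}$.

*Proof.* Let $x_0=\max\{M,\delta n/L^2\}$. Then $W(x_0)\ge S$: this follows from (3.2) if $x_0=M$, and from (3.3) otherwise.

Let $k=\lceil L\rceil$ and fix $v\in\{0,\dots,k\}$. Put
$$\gamma=v/Q,\qquad f=f_{\gamma,Q},\qquad X=\int f\,dG,\qquad A_v=\{X+Y_\gamma>\tau\}.$$
Outside $A_v$ we have $\int f\,d\xi_n\le1$, so $\psi(Q,\xi_n)\le e^{-v}$ by Lemma 2.1(i). We now estimate $P(A_v)$.

For $s\ge x_0$, the bound $f(x)\le xe^v$ gives
$$\log\Big(1+\frac{f(x)}s\Big)\le v+\log\frac{L^2}\delta+\log\Big(1+\frac xn\Big)\le CL\log\Big(e+\frac xn\Big).$$
We insert this in Lemma 2.4 and use $f\le\varphi_\gamma$. For $s<x_0$ we use instead the trivial bound $1\le e^{1-s^+/\varphi_\gamma(x_0)}$. Thus, for every real $s$,
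$$P(X>s)\le e^{1-s^+/\varphi_\gamma(x_0)}+L^Ce^{-L}+L^C\int e^{-s^+/\varphi_\gamma(x)}\omega_n(dx).\tag{3.4}$$

If $0\le\eta<1/\varphi_\gamma(x\vee M)$, then $-(\tau-Y_\gamma)^+/\varphi_\gamma(x)\le\eta(Y_\gamma-\tau)$. By (3.1), for every $x>0$,
$$\mathbb E\,e^{-(\tau-Y_\gamma)^+/\varphi_\gamma(x)}\le e^{-I(\gamma,x)}\le e^{v-W(x)}.$$
Since $X$ and $Y_\gamma$ are independent, we may put $s=\tau-Y_\gamma$ in (3.4) and take expectations. This gives
$$P(A_v)\le e^{1+v-W(x_0)}+L^Ce^{-L}+L^Ce^{v-S}\le L^Ce^{v-S}.$$

By considering the least $v$ for which $A_v$ occurs, if there is one, we see that
$$\psi(Q,\xi_n)\le e^{-k}+\sum_{v=0}^ke^{1-v}1_{A_v}.$$
Taking expectations and using $k\ge S$ completes the proof. □

*3.3. The lower bound.*

**Lemma 3.3.** $\widetilde\Psi_n(Q)\ge L^{-C}e^{-S}$.

*Proof.* For $x\ge M$ choose $\gamma\ge0$, depending on $x$, such that
$$\gamma Q+I(\gamma,x)\le W(x)+\min\{1,Q/x\}.$$
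By Lemma 3.1, $\gamma x\le1+2\log(1+\tau/Q)\le C\log L$. Together with (3.3) and $\tau\le Cn$, this gives
$$e^{-\gamma(Q+x)-I(\gamma,x)}\ge L^{-C}e^{-W(x)},\qquad 1+\frac\tau x\le CL\,(1+W(x)).\tag{3.5}$$
Set
$$U(x)=\frac{e^{-W(x)}}{(1+W(x))^2}\log\Big(e+\frac xn\Big),\qquad \xi'=\frac1\tau\sum_{i=1}^nE_i\delta_{B_i},\qquad F(x,g)=\mathbb E\,\psi\Big(Q,\xi'+\frac g\tau\delta_x\Big).$$
Note that $M<\tau$ for large $n$, and that $\log(e+x/n)\le C$ for $x\le\tau$. We consider three cases.

*Case $x=M$.* By monotonicity, Lemma 2.1(ii), Lemma 2.3, (3.1) and (3.5),
$$\widetilde\Psi_n(Q)\ge\mathbb E\,\psi(Q,\xi')\ge e^{-\gamma(Q+M)}P(Y_\gamma\ge\tau)\ge L^{-C}U(M).\tag{3.6}$$

*Case $M<x<\tau$.* Let $z=\max\{1,(\tau-Y_\gamma)/\varphi_\gamma(x)\}$, so that $z\le\tau/x$. Lemma 2.1(ii) gives
$$\int_1^\infty F(x,g)\frac{e^{-g}}g\,dg\ge e^{-\gamma(Q+x)}\,\mathbb E\,\mathcal E(z).$$
By (2.1),
$$\mathbb E\,\mathcal E(z)\ge\frac{e^{-1}}{1+\tau/x}\,\mathbb E\,e^{-(\tau-Y_\gamma)^+/\varphi_\gamma(x)}=\frac{e^{-1}}{1+\tau/x}\,P\big(Y_\gamma+E_0\varphi_\gamma(x)\ge\tau\big).$$
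The largest coefficient in the last sum is $\varphi_\gamma(x)\ge x$, and adding $E_0\varphi_\gamma(x)$ to $Y_\gamma$ increases the moment generating function. So Lemma 2.3 and (3.1) bound the last probability from below by $e^{-2}(1+\tau/x)^{-1}e^{-I(\gamma,x)}$. By (3.5),
$$\int_{\min\{1,\tau/x\}}^\infty F(x,g)\frac{e^{-g}}g\,dg\ge L^{-C}U(x).\tag{3.7}$$

*Case $x\ge\tau$.* For $g\ge\tau/x$ we have $F(x,g)=1$ by (A1). The left hand side of (3.7) is then at least $e^{-2}\log(2x/\tau)\ge C^{-1}\log(e+x/n)$. So (3.7) holds in this case too.

Now let $D=\{(x,g):x>M,\ g\ge\min\{1,\tau/x\}\}$. By (2.1) and (H2), $\nu(D)\le\int\log(2+x/\tau)\mu(dx)\le C$. We restrict to the event that exactly one Poisson point lies in $D$, and discard all the other points of $G$. By monotonicity and (3.7),
$$\widetilde\Psi_n(Q)\ge e^{-\nu(D)}\int_DF\,d\nu\ge L^{-C}\int_{(M,\infty)}U\,d\mu .$$
Since $U(x)\le U(M)$ for $x\le M$, this inequality and (3.6) give
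$$\widetilde\Psi_n(Q)\ge L^{-C}\int\frac{e^{-W(x)}}{(1+W(x))^2}\,\omega_n(dx).$$
The set where $W(x)>L+\log(2C_1)$ contributes at most $e^{-L}/2\le e^{-S}/2$ to $\int e^{-W}d\omega_n=e^{-S}$. On its complement $1+W(x)\le CL$. The lemma follows. □

*3.4. The main result.*

**Theorem 3.1.** *Assume* (H1)–(H3). *There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $Q\ge1$,*
$$\big|\log\Psi_n(Q)+S_n(Q)\big|\le C\log\Big(2+|S_n(Q)|+\frac nQ\Big).$$
*In particular $\log\Psi_n(Q)=-S_n(Q)+O(\log n)$, uniformly in $Q\ge1$.*

*Proof.* By (3.2) and Lemma 3.1, $-\log C_1\le S_n(Q)\le\tau_n/B_1\le C_2n$ for a constant $C_2$. Hence $L\le Cn$. Apply Lemma 2.2 with $K=C_2+1$. Then $e^{-Kn}\le e^{-n}e^{-S}$, which for large $n$ is less than half of the lower bound in Lemma 3.3. Lemmas 3.2 and 3.3 now give $L^{-C}e^{-S}\le\Psi_n(Q)\le L^Ce^{-S}$. □

In general the remainder is not $o(\log n)$. Take $\mu=\delta_1$, $\pi$ standard exponential, $B_i=1$ and $cT_i=b>1$. As $Q\to\infty$, $S_n(Q)$ tends to $n(b-1-\log b)+O(1)$. On the other hand $\Psi_n(Q)$ tends to $\pi_n([c,\infty))$, the probability that a Poisson variable with mean $nb+c$ is at most $n$. By Stirling's formula this has order $n^{-1/2}e^{-n(b-1-\log b)}$.

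## 4 Bayesian Estimates of the Decay Rates

In this section we also assume the following.

**(H4)** $\overline\ell_n$ converges weakly to a law $\widehat\ell$ on $[0,\infty)$ with mean $\widehat m$.

Hypotheses (H3) and (H4) hold almost surely for a sample from the model with parameter $(\widehat\lambda,\widehat\ell)$ satisfying the net profit condition. Let
$$\overline x=\max\Big\{\sup\operatorname{supp}\mu,\ \sup_iB_i\Big\}\in(0,\infty].$$
For every $x<\overline x$, either $\mu([x,\infty))>0$ or $M_n\ge x$ eventually. Hence
$$\liminf_{n\to\infty}\omega_n([x,\infty))>0\qquad(x<\overline x).\tag{4.1}$$

*4.1. First case: $\overline x$ is finite.* Define
$$I(\gamma)=\sup_{0\le\eta<1/\varphi_\gamma(\overline x)}\Big\{\frac{\eta c}{\widehat\lambda}+\int\log(1-\eta\varphi_\gamma)\,d\widehat\ell\Big\},\qquad\overline w(q)=\inf_{\gamma\ge0}\{q\gamma+I(\gamma)\}.$$

**Proposition 4.1.** *Assume* (H1)–(H4) *and $\overline x<\infty$. If $Q_n/n\to q\in(0,\infty)$, then $n^{-1}\log\Psi_n(Q_n)\to-\overline w(q)$.*

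*Proof.* We have $I_n(0,x)\le Cn$ for $x\ge\overline x/2$. So, for large $n$, the infima defining $\overline w(q)$ and $W_n(Q_n,x)$, $x\ge\overline x/2$, can be restricted to a fixed interval $[0,\gamma_0]$. Fix $\varepsilon\in(0,1)$ and choose $x\in[\overline x/2,\overline x)$ such that $\varphi_\gamma(x)\ge(1-\varepsilon)\varphi_\gamma(\overline x)$ on this interval. By (4.1),
$$W_n(Q_n,\overline x)-O(1)\le S_n(Q_n)\le W_n(Q_n,x)+O(1).$$

Let $I_n^\varepsilon(\gamma)$ and $I^\varepsilon(\gamma)$ be the suprema defining $I_n$ and $I$, restricted to $\eta\le(1-\varepsilon)/\varphi_\gamma(\overline x)$. The functions being maximized are concave in $\eta$ and vanish at 0. Therefore, on $[0,\gamma_0]$,
$$(1-\varepsilon)^2I_n(\gamma,x)\le I_n^\varepsilon(\gamma)\le I_n(\gamma,\overline x),\qquad(1-\varepsilon)I(\gamma)\le I^\varepsilon(\gamma)\le I(\gamma).$$
In the restricted range the integrands $\log(1-\eta\varphi_\gamma)$ are uniformly bounded and equicontinuous on $[0,\overline x]$. So $I_n^\varepsilon/n\to I^\varepsilon$ uniformly on $[0,\gamma_0]$. All limit points of $S_n(Q_n)/n$ thus lie between $(1-\varepsilon)\overline w(q)$ and $(1-\varepsilon)^{-2}\overline w(q)$. Let $\varepsilon\to0$ and apply Theorem 3.1. □

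When $\pi$ is a finite mixture of Gamma laws and the observed jumps lie in the support of $\mu$, Proposition 4.1 of Macci and Petrella (2006) also applies. So $\overline w$ is a two-variable expression for their rate.

*4.2. Second case: $\overline x$ is infinite.* For $q,\kappa,s>0$ define
$$h(q,\kappa)=\inf_{u\ge0}\Big\{qu+\frac{\kappa u}{e^u-1}\Big\},\qquad R(s)=-\log\int e^{-s/x}\log\Big(e+\frac xs\Big)\mu(dx),$$
where $u/(e^u-1)$ is read as 1 at $u=0$. The function $h$ is positive and concave, hence continuous. Since $u/(e^u-1)$ is convex with slope $-1/2$ at the origin,
$$h(q,\kappa)<\kappa\ \text{ if }q<\kappa/2,\qquad h(q,\kappa)=\kappa\ \text{ if }q\ge\kappa/2.\tag{4.2}$$
We put $h(\infty,\kappa)=\kappa$. Let $\kappa_n=c\overline T_n-\overline B_n$ and $V_n=n^{-1}\sum_{i=1}^nB_i^2$.

**Lemma 4.1.** *Fix $q_0>0$. There is $C$ such that the following holds for large $n$. If $Q\ge q_0n$, $x\ge M_n$, $\varepsilon\in[0,1)$ and $(1-\varepsilon)M_n<x$, then, with $h_n=h(Q/n,\kappa_n)$,*
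$$(1-\varepsilon)\frac{nh_n}x-\frac{CnV_n}{x\,(x-(1-\varepsilon)M_n)}\le W_n(Q,x)\le\frac{nh_n}x .$$

*Proof.* The substitution $u=\gamma x$ shows that
$$\inf_{\gamma\ge0}\Big\{\gamma Q+\frac{n\kappa_n}{\varphi_\gamma(x)}\Big\}=\frac{nh_n}x.$$
Since $\log(1-\eta\varphi_\gamma(B_i))\le-\eta B_i$, we have $I_n(\gamma,x)\le n\kappa_n/\varphi_\gamma(x)$. This proves the upper bound.

For the lower bound, Lemma 3.1 allows us to assume $\gamma x\le\tau_n/Q\le C$. Then $\varphi_\gamma(B_i)\le B_i+CB_i^2/x$. Take $\eta=(1-\varepsilon)/\varphi_\gamma(x)\le1/x$; when $\varepsilon=0$ this is allowed by continuity, because $x>M_n$. By convexity of $\varphi_\gamma$, the numbers $z_i=\eta\varphi_\gamma(B_i)$ satisfy $z_i\le(1-\varepsilon)B_i/x$. Using $-\log(1-z)\le z+z^2/(1-z)$, we obtain
$$I_n(\gamma,x)\ge\frac{(1-\varepsilon)n\kappa_n}{\varphi_\gamma(x)}-\frac{CnV_n}{x^2}-\frac{nV_n}{x\,(x-(1-\varepsilon)M_n)}.$$
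Add $\gamma Q$ and take the infimum. □

Let $\Psi_n(\infty)=\lim_{Q\to\infty}\Psi_n(Q)$. This is the posterior probability that the net profit condition fails, and it is positive by (H1).

**Theorem 4.1.** *Assume* (H1)–(H4) *and $\overline x=\infty$. Let $Q_n\in(0,\infty]$ satisfy $Q_n/n\to q\in(0,\infty]$, and put $h=h(q,\kappa)$. Then*
$$-\log\Psi_n(Q_n)\sim\min\Big\{\frac{nh}{M_n},\,R(nh)\Big\}.$$
*The right hand side tends to infinity and is $o(n)$.*

*Proof.* An infinite $Q_n$ can be replaced by a finite level $Q\ge n^2$ with $\Psi_n(Q)\le2\Psi_n(\infty)$. So we assume that every $Q_n$ is finite. Then $h_n=h(Q_n/n,\kappa_n)\to h$. For $\alpha>0$ put
$$\sigma_n(\alpha)=-\log\int e^{-\alpha n/(x\vee M_n)}\omega_n(dx).$$

We first record some properties of $\sigma_n$. The integral defining $\sigma_n(h)$ is at least the larger of $e^{-nh/M_n}$ and $\int e^{-nh/x}\log(e+x/n)\mu(dx)$. It is at most $C_1$ times their sum. Hence
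$$\sigma_n(h)=\min\{nh/M_n,\,R(nh)\}+O(1).$$
This tends to infinity, because $M_n/n\to0$ and $R(s)\to\infty$ by dominated convergence. By (4.1), $\sigma_n(\alpha)\le\alpha n/x+O(1)$ for every fixed $x$, so $\sigma_n(\alpha)=o(n)$. Finally, Jensen's inequality gives
$$\sigma_n(k\alpha)\le k\,\sigma_n(\alpha)+(k-1)\log C_1\qquad(k\ge1).\tag{4.3}$$

Fix $\varepsilon\in(0,1/2)$. The upper bound in Lemma 4.1 and (4.3) give, for large $n$,
$$S_n(Q_n)\le\sigma_n((1+\varepsilon)h)\le(1+\varepsilon)\sigma_n(h)+O(1).$$

For the opposite bound, note that for $x\ge M_n$ and any $y>0$,
$$\frac{V_n}x\le\frac{y\overline B_n}x+\frac1n\sum_{i=1}^nB_i1_{\{B_i>y\}}.$$
By (H3) and (H4) the laws $\overline\ell_n$ are uniformly integrable. Choosing first $y$ and then $K$ large, we can make $V_n/x$ as small as we wish for all $x\ge M_n\vee K$ and large $n$. The error term in Lemma 4.1 is at most $CnV_n/(\varepsilon x^2)$. So, by that lemma and the monotonicity of $W_n$, there is $K$ such that, for large $n$,
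$$W_n(Q_n,x)\ge\frac{(1-2\varepsilon)nh}{x\vee M_n\vee K}\qquad(x>0).$$
It follows that
$$e^{-S_n(Q_n)}\le e^{-\sigma_n((1-2\varepsilon)h)}+C_1e^{-(1-2\varepsilon)nh/K}.$$
The second term is negligible, because $\sigma_n(\alpha)=o(n)$. By (4.3), $S_n(Q_n)\ge(1-2\varepsilon)\sigma_n(h)-O(1)$.

Thus $S_n(Q_n)\sim\sigma_n(h)$. Since $n/Q_n$ is bounded, the remainder in Theorem 3.1 is $O(\log S_n(Q_n))$, and the proof is complete. □

*4.3. Examples.*

**Corollary 4.1.** *Assume* (H1). *Let the data be sampled from the model with parameter $(\widehat\lambda,\widehat\ell)$, with $\kappa>0$. Fix $q\in(0,\infty)$, put $h=h(q,\kappa)$, and let $A,\alpha,\beta>0$.*

(a) *If $-\log\mu([x,\infty))\sim Ax^\beta$ and $\widehat\ell$ has a finite moment of order $1+\beta$, then almost surely*
$$-\log\Psi_n(qn)\sim\Big(1+\frac1\beta\Big)(A\beta)^{1/(1+\beta)}(nh)^{\beta/(1+\beta)}.$$

(b) *If $\mu(dx)=aAe^{-Ax}dx$ and $\widehat\ell$ has finite variance, then almost surely*
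$$\log\Psi_n(qn)=-2\sqrt{Ahn}+O(\log n).$$

(c) *If $-\log\mu([x,\infty))\sim\alpha\log x$ and $\widehat\ell$ has a finite moment of some order greater than 1, then almost surely $\Psi_n(qn)=n^{-\alpha+o(1)}$.*

(d) *If $\mu$ is as in* (a) *and $\widehat\ell((x,\infty))\sim x^{-\alpha}$ with $1<\alpha<1+\beta$, then $-n^{1/\alpha-1}\log\Psi_n(qn)$ converges in law to $hE_0^{1/\alpha}$.*

*Proof.* In each case (H2) holds and $\overline x=\infty$. Recall that a finite moment of order $r$ implies $M_n=o(n^{1/r})$ almost surely.

(a) The integral defining $R(s)$ is at least $e^{-s/x}\mu([x,\infty))$ for every $x$. For $0<A'<A$ we have $\int e^{A'x^\beta}\log(e+x)\mu(dx)<\infty$. So for $s\ge1$ the same integral is at most $C\exp(-\min_x\{s/x+A'x^\beta\})$. Hence
$$R(s)\sim\min_{x>0}\Big\{\frac sx+Ax^\beta\Big\}=\Big(1+\frac1\beta\Big)(A\beta)^{1/(1+\beta)}s^{\beta/(1+\beta)}.$$
Since $R(nh)=o(n/M_n)$, Theorem 4.1 gives the claim.

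(b) Here $V_n=O(1)$ and $M_n=o(\sqrt n)$. Fix $0<\rho<\frac12\sqrt{h/A}$. Lemma 4.1 with $\varepsilon=0$ gives $W_n(qn,x)=nh_n/x+O(1)$, uniformly in $x\ge\rho\sqrt n$.

The function $nh_n/x+Ax$ has minimum $2\sqrt{Anh_n}$, attained at $\sqrt{nh_n/A}>\rho\sqrt n$. So the range $x\ge\rho\sqrt n$ contributes to $e^{-S_n(qn)}$ an amount between $C^{-1}e^{-2\sqrt{Anh_n}}$ and $Cn\,e^{-2\sqrt{Anh_n}}$. By monotonicity of $W_n$, the remaining range contributes $O(e^{-h_n\sqrt n/\rho})$, which is negligible.

Finally $|h_n-h|\le|\kappa_n-\kappa|=O(\sqrt{n^{-1}\log\log n})$ by the law of the iterated logarithm. Theorem 3.1 gives the claim.

(c) The integral defining $R(s)$ is at least $e^{-1}\mu([s,\infty))$. For $0<\alpha'<\alpha$ it is at most $Cs^{-\alpha'}$, because $e^{-1/y}\log(e+y)\le Cy^{\alpha'}$ and $\int x^{\alpha'}\mu(dx)<\infty$. So $R(nh)\sim\alpha\log n=o(n/M_n)$, and Theorem 4.1 applies.

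(d) The variables $n^{1/\alpha}/M_n$ converge in law to $E_0^{1/\alpha}$. Since $1-1/\alpha<\beta/(1+\beta)$, the minimum in Theorem 4.1 equals $nh/M_n$ with probability tending to one. □

## 5 Bayesian Versus Frequentist: The Effect of an Unbounded Support

Suppose that (H1)–(H4) hold and that $(\widehat\lambda,\widehat\ell)$ has an adjustment coefficient $w>0$. By Lundberg's inequality, the frequentist estimate obtained by plugging in this parameter is at most $e^{-wQ}$. For bounded jumps, Macci and Petrella (2006) showed that the Bayesian estimate at the level $qn$ has a more conservative exponential rate. Theorem 4.1 shows that, for an unbounded base measure, the two estimates do not even have the same speed. This remains true if all the observed jumps are equal.

The difference already appears at levels far below $n$. Let $\mu$ be as in Corollary 4.1(a). Restricting the integral in $S_n(Q)$ to $x\ge(Q\log n)^{1/(1+\beta)}$ and using Lemma 3.1, we get $S_n(Q)\le C(Q\log n)^{\beta/(1+\beta)}$ for $Q\ge1$. By Theorem 3.1, $\Psi_n(Q_n)=e^{-o(Q_n)}$ whenever $Q_n/(\log n)^{\max\{1,\beta\}}\to\infty$.

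The role of the prior also changes. In Proposition 4.1 the base measure matters only through the right endpoint of its support. In Theorem 4.1 its tail enters the leading term, while the data enter only through $\kappa$ and $M_n$.

Finally, when $\overline x=\infty$, (4.2) and Theorem 4.1 give
$$\log\Psi_n(qn)\sim\log\Psi_n(\infty)\qquad(q\ge\kappa/2).$$
The profit earned during the observation period is $n\kappa_n\sim n\kappa$. So capital beyond one half of this profit does not improve the predictive probability of ruin to first logarithmic order. Theorem 3.1 determines this probability up to polynomial factors; we have not identified the exact prefactor.

## Appendix: Classical Results Used in the Proofs

**(A1) Pollaczek–Khinchine formula** (Asmussen and Albrecher, 2010, Chapter IV). Consider the compound Poisson process with Lévy measure $\xi\ne0$ on $(0,\infty)$ and drift $-1$. If $\int y\,\xi(dy)\ge1$, its supremum is infinite almost surely. Otherwise the supremum is the sum of the steps of a terminating renewal process with defective step density $\xi((y,\infty))$.

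**(A2) Lower Lundberg inequality** (see Macci and Petrella, 2006, formula (4.3)). If $\xi$ is concentrated on $(0,x]$ and $w>0$ solves $\int(e^{wy}-1)\xi(dy)=w$, then $\psi(Q,\xi)\ge e^{-w(Q+x)}$.

**(A3) Gamma representation** (Ferguson, 1973). The measure $G+\sum_{i=1}^nE_i\delta_{B_i}$ is a Gamma random measure with shape measure $\mu+n\overline\ell_n$. Its total mass has the Gamma law with shape $n+a$ and rate 1. This mass is independent of the normalized measure, whose law is $D_{\mu+n\overline\ell_n}$.

**(A4) Log-concave laws** (Prékopa, 1973; Lovász and Vempala, 2007, Lemma 5.4). A convolution of log-concave densities is log-concave. If a real random variable $Y$ has a log-concave density, then $y\mapsto P(Y>y)$ is log-concave and $1/e\le P(Y\ge\mathbb EY)\le1-1/e$.

## References

Asmussen, S. and Albrecher, H. (2010). *Ruin Probabilities*, 2nd edition. World Scientific, Singapore.

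Belomestny, D., Ménard, P., Naumov, A., Tiapkin, D. and Valko, M. (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.

Feigin, P.D. and Tweedie, R.L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.*, **105**, 579–585.

Feng, S. (2025). Unconditional large deviation principles for Dirichlet posterior and Bayesian bootstrap. *Ann. Appl. Probab.*, **35**, 2967–2982.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209–230.

Fuk, D.Kh. and Nagaev, S.V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, **16**, 643–660.

Ganesh, A., Green, P., O'Connell, N. and Pitts, S. (1998). Bayesian network management. *Queueing Systems Theory Appl.*, **28**, 267–282.

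Ganesh, A. and O'Connell, N. (2000). A large deviation principle for Dirichlet posteriors. *Bernoulli*, **6**, 1021–1034.

Henkes, Y., van Parys, B.P.G. and Zwart, B. (2026). Decision-centric large deviations for data-driven capital buffers in ruin models. arXiv:2607.17732.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In *Proceedings of the 23rd Conference on Learning Theory*, 67–79.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, **30**, 307–358.

Macci, C. (2004). Large deviations estimates for some level crossing probabilities in Bayesian setting. *Rend. Sem. Mat. Univ. Pol. Torino*, **62**, 179–188.

Macci, C. and Petrella, L. (2006). Mixtures of conjugate prior distributions and large deviations for level crossing probabilities. *Sankhyā*, **68**, 61–89.

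Macci, C. and Piccioni, M. (2023). An inverse Sanov theorem for exponential families. *J. Statist. Plann. Inference*, **224**, 54–68.

Perrault, P. (2025). Perturbed Kullback-Leibler deviation bounds for Dirichlet processes. arXiv:2503.17255.

Perrault, P., Belomestny, D., Ménard, P., Moulines, É., Naumov, A., Tiapkin, D. and Valko, M. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.
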